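# Dimension Gap Criterion for Generating CW Complex Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang & Wang (2024) propose that image data lie on CW complexes, and argue that ReLU networks produce distributions of this kind. We ask the converse: which distributions on CW complexes can a generator produce? We give a complete answer for analytically parametrized cells, allowing mixed dimensions, cusps, tangencies and vanishing densities. Local intrinsic dimensions at the junctions define an index $\kappa\ge1$, and the best Hölder exponent of an exact generator is $1/\kappa$. In particular, a Lipschitz generator exists exactly when the cells can be chained together with dimension gaps of at most one, or equivalently when Cheeger's inequality holds. For piecewise uniform simplicial data with $\kappa=1$, a finite ReLU network is exact with the least possible latent dimension. For non-tangential junctions with $1<\kappa<\infty$, the best total variation error of an $L$-Lipschitz sampler has order exactly $L^{-\kappa/(\kappa-1)}$.

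## 1. Introduction

The manifold hypothesis (Bengio et al., 2013) places data near a single manifold. The union of manifolds hypothesis (Brown et al., 2023) lets each connected component have its own dimension. The CW complex hypothesis of Wang & Wang (2024) goes further: cells of different dimensions are glued together, and low dimensional skeletons carry positive mass. An optional feature, such as a hand in a portrait, creates such a junction.

In their Proposition 4.1, Wang & Wang argue that the output of a ReLU network satisfies their hypothesis. They infer that generative models are in principle able to learn such data. That inference calls for a converse. A continuous generator needs a connected support, and gluing cells together provides one. We determine what else it needs.

Our results are as follows.

1. In Section 2 we define the *gap* between two cells from their local intrinsic dimensions. For simplices, it is the larger of their dimensions minus the dimension of their intersection.

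2. Theorem 3.1 determines, for every $\theta\in(0,1]$, the least number of $\theta$-Hölder generators whose mixture equals the data distribution.

3. Theorem 3.2 shows that isoperimetry is the only obstruction to Lipschitz generation in this class.

4. Theorem 4.1 characterizes the piecewise uniform simplicial distributions that a ReLU network generates exactly.

5. Theorem 4.2 gives matching upper and lower bounds on the error under a Lipschitz budget. It covers the skeleton model that Wang & Wang use to study diffusion models.

**Comparison with earlier work.** Tanielian et al. (2020), Salmona et al. (2022) and Issenhuth et al. (2023) use Gaussian isoperimetry to limit what generators can do on multimodal data. For a disconnected support, Salmona et al. obtain a total variation error of order at least $1/L$. The lower bound in Theorem 4.2 applies their method. Our main contribution is the converse construction.

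Lipschitz transport maps are known under convexity or perturbation assumptions (Caffarelli, 2000; Mikulincer & Shenfeld, 2022; Fathi et al., 2023). Those results give explicit constants, which ours do not, but they do not cover targets of mixed dimension. For a $d$-manifold, Dahal et al. (2022) construct an exact generator with $d+1$ latent coordinates, one of which selects a chart. We use an extra coordinate in the same way. Their regularity assumptions are weaker than ours, but their map jumps between charts. Martinez et al. (2026) study generative estimation on unions of transversal manifolds. We know of no earlier characterization of the mixed-dimensional targets that admit a Lipschitz or Hölder generator.

Chains of strata whose dimensions differ by one appear as a condition for Poincaré inequalities on stratified sets (Nicaise & Penkin, 2003). Valette & Valette (2021) prove Poincaré inequalities on subanalytic domains. A Lipschitz generator is a stronger conclusion, since it transfers the Gaussian functional inequalities to the target. Our use of resolution of singularities follows Atiyah (1970) and Watanabe (2009). Theorem 4.1 is related to the volume-preserving piecewise linear maps of Henriques & Pak (2004), which concern complexes of a single dimension.

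**Notation.** We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$, $\Phi$ for the normal distribution function, and $S^r$ for the closed $r$-neighborhood of a set $S$. A *generator* is a map $F:\mathbb R^n\to\mathbb R^D$, and its *law* is $F_*\gamma_n$. Implicit constants may depend on the target.

## 2. Junctions between cells

### 2.1. A disk with a skeleton

Put half of the mass uniformly on a disk and half at its center. An $L$-Lipschitz generator takes some latent distance to leave the center. By Gaussian isoperimetry, it puts mass $\gtrsim r/L$ in the punctured ball of small radius $r$. The target has only $O(r^2)$ there. So no Lipschitz generator exists, although the support is convex.

Now spread an arbitrarily small part of the mass along one radius of the disk. Theorem 3.1 shows that an exact Lipschitz generator then exists. The support is unchanged, but the dimension can now pass through $0,1,2$ in turn.

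### 2.2. The gap between two pieces

**Definition 2.1.** *Fix $N\ge1$. A **piece** is a measure*
$$\mu=G_*\big(\rho\sqrt h\,dx|_U\big)$$
*on $\mathbb R^D$, where:*

- *$U\subset\mathbb R^N$ is nonempty, bounded, connected, open and semianalytic;*
- *the map $G$ and the function $h$ are real analytic near $\overline U$, with $h>0$ on $U$;*
- *$\rho$ is positive and Lipschitz on $\overline U$.*

*A probability measure is **tame** if it is a finite sum of pieces.*

Semianalytic means locally a finite Boolean combination of sets $\{f>0\}$ with $f$ analytic. We do not require $G$ to be injective or of full rank, and pieces may overlap. Two families of examples matter here.

- **CW complexes.** Take cells of dimension at most $N$ whose parametrizations are analytic on the closed balls and immersive inside. Let each density be a positive Lipschitz function times an analytic $f\ge0$. Set $h=f^2\det(DG^\top DG)$, split each cell into the components of $\{h>0\}$, and pad lower dimensional cells with unused coordinates.
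- **Networks.** Push the uniform measure on $[0,1]^N$ through a network with ReLU, GELU or sigmoid activations. The activation patterns cut the cube into pieces.

The local intrinsic dimension of a piece at $y$ is
$$\lambda_\mu(y)=\sup\Big\{s\ge0:\int|x-y|^{-s}\,d\mu(x)<\infty\Big\}.\tag{1}$$
This is the usual lower local dimension, $\liminf_{r\to0}\log\mu(B(y,r))/\log r$.

**Definition 2.2.** *With $\dim\emptyset=-\infty$, the **gap** between two pieces is*
$$c(\mu,\mu')=\inf_{s\ge0}\Big(s-\dim\{y:\lambda_\mu(y)\le s,\ \lambda_{\mu'}(y)\le s\}\Big).$$
*Let $\Gamma_s$ be the graph on the pieces that joins two pieces when their gap is at most $s$. The **bottleneck index** $\kappa$ is the least $s\ge1$ for which $\Gamma_s$ is connected, or $\infty$ if there is none.*

**Proposition 2.3.** *The support $X$ of a tame distribution has a finite partition into analytic submanifolds $T$, called strata, on each of which every $\lambda_\mu$ is constant. Each $\overline T\setminus T$ is a union of strata of lower dimension. Moreover,*
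$$c(\mu,\mu')=\min_T\Big(\max\{\lambda_\mu(T),\lambda_{\mu'}(T)\}-\dim T\Big)\in\mathbb Q\cup\{\infty\}.\tag{2}$$

The proof is in Appendix A. For simplices with positive Lipschitz densities, the definition gives
$$c(\sigma,\sigma')=\max\{\dim\sigma,\dim\sigma'\}-\dim(\sigma\cap\sigma').\tag{3}$$
In general, shapes and densities matter too, as Table 1 shows.

*Table 1. Bottleneck indices, computed from (1).*

| Distribution | $\kappa$ |
|---|---|
| Uniform $d$-ball with a uniform central $k$-ball, $k<d$ | $d-k$ |
| Disk, one radius, and the center | $1$ |
| Area on the cusp $\{0<x<1,\ 0<y<x^2\}$ | $1$ |
| The same cusp with an atom at its tip | $3$ |
| Density proportional to $\sqrt{\lvert x\rvert}$ on $[-1,1]$ | $3/2$ |
| An atom at $0$ and the law of $sv$, with $(s,v)$ uniform in $[0,1]\times B^d$ | $1$ |

The last row models a feature that fades in. Concentration near a skeleton can compensate for any difference in cell dimensions.

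## 3. Characterization of the distributions that can be generated

**Theorem 3.1.** *Let $\nu$ be tame and let $0<\theta\le1$. The least number of $\theta$-Hölder generators whose laws have $\nu$ as a mixture equals the number of connected components of $\Gamma_{1/\theta}$. The lower bound holds in all latent dimensions, and it is attained in latent dimension $N+1$.*

*In particular, $\nu$ is the law of one $\theta$-Hölder generator if and only if $\theta\le1/\kappa$.*

It follows that $\kappa$ depends only on $\nu$, and not on its decomposition into pieces.

**Theorem 3.2.** *For a tame distribution $\nu$, the following are equivalent.*

*(i) $\nu$ is the law of a Lipschitz generator.*

*(ii) $\nu$ satisfies Cheeger's inequality: for some $C$ and all smooth $f:\mathbb R^D\to\mathbb R$,*
$$\int\Big|f-\int f\,d\nu\Big|\,d\nu\le C\int|\nabla f|\,d\nu.$$

*(iii) $\kappa=1$.*

Thus, for tame distributions, Cheeger's inequality implies the logarithmic Sobolev and Gaussian isoperimetric inequalities, with some finite constants.

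Both theorems are proved in Appendix B. For the lower bound, we show that along almost every latent line the output stays in one component of $\Gamma_{1/\theta}$.

For the construction, one latent coordinate acts as time, and the other $N$ describe a moving cloud of mass. The cloud tours the pieces, and its time average must equal $\nu$ exactly. Resolution of singularities shows that a gap of at most $1/\theta$ contains a passage which the cloud can cross in a $\theta$-Hölder way. The tour uses a small fraction of the mass. We choose it so that the remaining density is regular enough to be generated exactly by detours.

## 4. Consequences for deep generative models

### 4.1. Exact generation by ReLU networks

**Theorem 4.1.** *Let $\nu$ be a mixture, with positive weights, of the uniform distributions on some simplices of a finite simplicial complex in $\mathbb R^D$. Let $d\ge1$ be the largest of their dimensions.*

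*If $\kappa=1$, a finite ReLU network pushes the uniform measure on $[0,1]^d$ exactly to $\nu$. If $\kappa>1$, no finite ReLU network does so from a uniform cube or a Gaussian of any dimension.*

The proof is in Appendix C.1. The latent dimension $d$ is optimal, since Lipschitz maps do not increase dimension.

### 4.2. The cost of a gap for Lipschitz samplers

Write $X_\mu$ for the support of a piece. Call $\nu$ **non-tangential** if any two pieces with gap at least $\kappa$ can be ordered so that
$$\mu(X_{\mu'}^{\,r})=O(r^\kappa)\qquad(r\to0).\tag{4}$$
Simplicial complexes with positive Lipschitz densities are non-tangential. Indeed, for intersecting simplices, $\operatorname{dist}(x,\sigma\cap\sigma')\lesssim\operatorname{dist}(x,\sigma')$ on $\sigma$, and we put the simplex of larger dimension first.

**Theorem 4.2.** *Let $\nu$ be tame and non-tangential, with $1<\kappa<\infty$, and let $1\le p<\infty$. As $L\to\infty$,*
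$$\inf_F d_{\rm TV}(F_*\gamma_n,\nu)\asymp L^{-\frac{\kappa}{\kappa-1}},\qquad \inf_F W_p(F_*\gamma_n,\nu)\asymp L^{-\frac{\kappa+p}{p(\kappa-1)}}.$$
*The infima run over all $n$ and all $L$-Lipschitz $F:\mathbb R^n\to\mathbb R^D$. The upper bounds hold with $n=N+1$ and do not need (4).*

The proof is in Appendix C.2.

Wang & Wang (2024, §4.2.1) model a junction by a flat $k$-dimensional skeleton inside a flat $d$-dimensional cell. On closed balls with smooth positive densities, this model is non-tangential and has $\kappa=d-k$. A diffusion sampler with finitely many steps and Lipschitz networks is a Lipschitz function of all its Gaussian inputs (Salmona et al., 2022). If $d-k\ge2$, reaching $W_1$ error $\varepsilon$ therefore requires the whole sampler to have Lipschitz constant
$$L\gtrsim\varepsilon^{-(d-k-1)/(d-k+1)}.$$
For large $d-k$, the total variation rate is close to the $1/L$ barrier for disconnected data.

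By contrast, two Lipschitz generators reproduce this model exactly. This is consistent with Wang & Wang's experiment, in which separate training did better than joint training. They also suggest clustering the cells as a future direction. For exact Lipschitz generation, Theorem 3.1 identifies the coarsest valid clusters as the components of $\Gamma_1$.

## 5. Conclusions, limitations and open questions

For tame data, local intrinsic dimensions at the junctions determine how regular an exact generator can be and how many generators are needed.

These results concern expressivity. They do not analyze training or observation noise, and their constants are not explicit. Our proof uses analyticity, so it does not cover every smooth CW complex. We leave open the sharp approximation rate at tangential junctions, and whether latent dimension $N$ always suffices in Theorem 3.1.

## Impact Statement

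This work is mathematical and involves no data or trained models.

## A. Supplement to Section 2

*Proof of Proposition 2.3.* We use the following case of Cluckers & Miller (2013, Theorem 1.2 and Corollary 3.1, arXiv numbering). Let $f(y,x)$ and $v(x)\ge0$ be globally subanalytic. Then the set
$$\{s\in(0,\infty]:f(y,\cdot)\in L^s(v\,dx)\}$$
is an interval with rational or infinite endpoints. Only finitely many intervals occur, each for a subanalytic set of $y$.

If $G$ is nonconstant on $U$, its fibers in $U$ are null. Apply the theorem with $v=\sqrt h\,1_U$ and $f=1/|G(x)-y|$, set to zero where undefined. The factor $\rho$ does not affect integrability. So $\lambda_\mu$ takes finitely many values in $\mathbb Q\cup\{\infty\}$, on subanalytic level sets. If $G$ is constant, this is immediate.

The set $X=\bigcup G(\overline U)$ is compact and subanalytic. It has a finite analytic stratification compatible with any finite family of subanalytic subsets (van den Dries & Miller, 1996). Choose one compatible with these level sets. Formula (2) follows, since the dimension of a union of strata is the largest of their dimensions. ∎

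## B. Supplement to Section 3

### B.1. The lower bound in Theorem 3.1

Call the components of $\Gamma_{1/\theta}$ *colors*. By (2), all pieces with $\lambda_\mu(T)\le\dim T+1/\theta$ have the same color. Give $T$ that color, or any color if there is no such piece. Let $A_i$ be the union of the strata of color $i$. Let $\nu^T$ be the sum of the pieces whose color differs from that of $T$.

There are finitely many strata and pieces. So (1) and Markov's inequality give $b>1/\theta$ such that
$$\nu^T(B(y,r))\le C_y\,r^{\dim T+b}\qquad(y\in T,\ r>0).\tag{5}$$

Write $T$ as a countable union of sets $S$, each contained in a compact subset of $T$, with $C_y$ bounded on each $S$. We can cover $S$ by $O(r^{-\dim T})$ balls of radius $r$ centered in $S$. Hence
$$\nu^T(S^r)=O(r^b).\tag{6}$$
In particular $\nu^T(T)=0$. So $\nu|_{A_i}$ is exactly the sum of the pieces of color $i$. It has positive mass, and $\nu^T=\nu|_{X\setminus A_i}$ whenever $T\subset A_i$.

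**Lemma B.1.** *If $F$ is $\theta$-Hölder and $F_*\gamma_n\le C\nu$, then $F_*\gamma_n$ is concentrated on one $A_i$.*

*Proof.* By continuity, $F$ takes values in $X$. So the sets $\Omega_i=F^{-1}(A_i)$ partition $\mathbb R^n$.

For each set $S\subset A_i$ above, put $Z_r=F^{-1}(S^r)\setminus\Omega_i$. By (6),
$$\sum_{j\ge1}2^{j/\theta}\gamma_n(Z_{2^{-j}})<\infty.$$
By Fubini's theorem, almost every line $\ell$ parallel to a coordinate axis satisfies $\gamma_1(\ell\cap Z_r)=o(r^{1/\theta})$, simultaneously for all $S$.

Fix such a line and any point $z$ on it. Then $F(z)$ belongs to some $S\subset A_i$. Points outside $\Omega_i$ within distance $\delta$ of $z$ lie in $Z_{C'\delta^\theta}$, where $C'$ is the Hölder constant. Those on $\ell$ therefore have total length $o(\delta)$.

Thus *every* point of $\ell$ is a density point of the set $\Omega_i$ that contains it. Each $1_{\Omega_i}|_\ell$ is then everywhere the derivative of its indefinite integral. Derivatives have the intermediate value property, so $1_{\Omega_i}$ is constant on $\ell$. This holds for almost every line in each coordinate direction, so $1_{\Omega_i}$ is constant almost everywhere. ∎

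The lemma applies to every generator with positive weight in a mixture equal to $\nu$. Each color therefore needs its own generator.

### B.2. A normal form

For the upper bound we treat the components separately, so assume that $\Gamma_{1/\theta}$ is connected. Fix a spanning tree.

For each edge of the tree, (2) gives a stratum $T$, of dimension $e$, on which both pieces have local dimension at most $e+1/\theta$. Choose an analytic chart
$$\Xi=(\Xi',\Xi''):V\to\mathbb R^e\times\mathbb R^{D-e}\quad\text{with}\quad T\cap V=\{\Xi''=0\},$$
and an open ball $V'$ centered on $T$ with $\overline{V'}\subset V$.

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone & Milman, 1997). A *unit* is a nowhere vanishing analytic function.

> Let $f_1,\dots,f_l$ be analytic near a closed ball $\overline B\subset\mathbb R^N$, none vanishing identically on it. There is a proper analytic map $\pi$ from an analytic $N$-manifold to a neighborhood of $\overline B$ which is an isomorphism over $\{f_1\cdots f_l\ne0\}$. Every point of that manifold is the origin of a chart in which each $f_j\circ\pi$, and also $\det D\pi$, is a monomial times a unit.

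Put $Q=[0,1]^N$. For an integer $a\ge2$, let $w$ be the probability density on $[0,1]$ proportional to $x^{a-1}(1-x)$. Put $\beta=\prod_iw(x_i)\,dx$.

**Lemma B.2.** *For a suitable $a$, common to all pieces, each measure $\rho\sqrt h\,dx|_U$ is a finite sum of measures $\phi_*(\rho_\phi\beta)$ with these properties.*

*(a) The map $\phi$ is analytic near $Q$ and embeds $(0,1)^N$ into $U$. The function $\rho_\phi$ is positive and Lipschitz on $Q$.*

*(b) For each edge, the map $g=G\circ\phi$ satisfies one of the following. Either $g(Q)\cap V'=\emptyset$, or $g(Q)\subset V$ and $|\Xi''\circ g|^2$ is identically zero or a monomial times a unit.*

*Proof.* Cover $\overline U$ by finitely many small open balls $B$ centered in $\overline U$. We require that $G$, $h$ and functions defining $U$ be analytic near $\overline B$. We also require, for each edge, that $G(\overline B)$ miss $V'$ or lie in $V$.

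Write $B=\{p_B>0\}$ with $p_B$ quadratic. The sum $\sum_B(p_B)_+$ is positive and Lipschitz on $\overline U$. So it suffices to treat measures $\tilde\rho\,p_B\sqrt h\,dx|_{U\cap B}$ with $\tilde\rho$ positive and Lipschitz.

Resolve $p_B$, $h$, the functions defining $U$, and the functions $|\Xi''\circ G|^2$ for the edges with $G(\overline B)\subset V$. Omit those that vanish identically. Cover the compact set $\pi^{-1}(\overline B)$ by finitely many chart cubes $(-1,1)^N$ whose closures lie in their charts. Use the partition of unity obtained by dividing the weights $\prod_i(1-x_i^2)_+$ by their sum.

Split each cube into orthants. All resolved functions have constant nonzero sign on an open orthant. So $\pi$ embeds it either in $U\cap B$ or in the complement. Keep the orthants of the first kind. After reflections, the measure on each has the form
$$\rho'(x)\prod_i x_i^{a_i-1}(1-x_i)\,dx,$$
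with $\rho'$ positive and Lipschitz on $Q$, and $a_i\in\frac12\mathbb Z$, $a_i\ge1$.

Choose an integer $a\ge2$ such that all ratios $a/a_i$ are integers. Substituting $x_i^{a/a_i}$ for $x_i$ gives the claim. ∎

We call the maps $g$ *blocks* and write $\rho_g$ for $\rho_\phi$. Thus
$$\nu=\sum_g g_*(\rho_g\beta).\tag{7}$$

### B.3. Moving mass within a piece

A *sweep* is a continuous map $H$ on $[0,1]\times\mathbb R^N$. Its *law* is $H_*(dt\otimes\gamma_N)$, and its *ends* are the maps $H(0,\cdot)$ and $H(1,\cdot)$. Sweeps can be reversed. Sweeps with matching ends can be concatenated with any positive durations summing to one, and the resulting law is the corresponding mixture.

Let $q:\mathbb R\to(0,1)$ be the increasing map that sends $\gamma_1$ to $w\,dx$. We apply it to vectors coordinatewise.

**Lemma B.3.** *Let $\rho_t(x)$ be positive and Lipschitz on $[0,1]\times Q$, with $\int\rho_t\,d\beta=1$ for every $t$. There is a Lipschitz sweep $K$ in $Q$ with $K(t,\cdot)_*\gamma_N=\rho_t\beta$. It satisfies $K(t,\cdot)=q$ whenever $\rho_t\equiv1$. In particular, $q$ is Lipschitz.*

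*Proof.* We use the triangular map of Knothe (1957). Given $\omega=(t,x_1,\dots,x_{i-1})$, the conditional density of $x_i$ is $f_\omega(x)w(x)$, with $f$ positive and jointly Lipschitz. Let $R_\omega$ be its distribution function, and define recursively $x_i=R_\omega^{-1}(\Phi(z_i))$.

Put $\Lambda_\omega=\log\frac{R_\omega}{1-R_\omega}$ and $\ell(x)=x(1-x)$. Since $R_\omega\asymp x^a$ and $1-R_\omega\asymp(1-x)^2$, and since $\log f$ is Lipschitz,
$$\partial_x\Lambda_\omega\asymp1/\ell,\qquad|\Lambda_\omega|\lesssim1+\log(1/\ell),\qquad|\Lambda_\omega-\Lambda_{\omega'}|\lesssim|\omega-\omega'|.$$
The first and third estimates show that $x_i$ is Lipschitz in $\omega$, uniformly in $z_i$.

The function $M=\log\frac{\Phi}{1-\Phi}$ satisfies $0<M'(z)\lesssim1+|z|\lesssim1+|M(z)|$. Differentiating $\Lambda_\omega(x_i)=M(z_i)$ gives
$$\partial x_i/\partial z_i\lesssim\ell\,(1+\log(1/\ell))\lesssim1.$$
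Induction on $i$ finishes the proof. ∎

**Lemma B.4.** *Let $\rho$ be positive and Lipschitz on $Q$, with $\int\rho\,d\beta=1$. There is a Lipschitz sweep in $Q$ with law $\rho\beta$ and both ends equal to $P=\frac14+\frac12q$.*

*Proof.* The maps $t/2+(1-t)q(z)$, for $0\le t\le\frac12$, form a Lipschitz sweep from $q$ to $P$. Its law is $f_0\beta$, where
$$f_0(x)=2\int_0^{1/2}(1-t)^{-N(a+1)}\prod_i\Big(1-\frac t{2x_i}\Big)_+^{a-1}\Big(1-\frac t{2(1-x_i)}\Big)_+dt.$$
Each factor in the product has the form $\zeta(t/s)$, with $s=x_i$ or $s=1-x_i$. Here $\zeta$ is nonincreasing, takes values in $[0,1]$, and vanishes beyond $2$. Hence
$$\int_0^\infty|\zeta(t/s)-\zeta(t/s')|\,dt\le2|s-s'|,$$
and $f_0$ is Lipschitz on $Q$.

For small $\eta>0$, the equation
$$\rho=\eta f_0+\eta\,\frac{1+\rho_1}2+(1-2\eta)\rho_1$$
defines a positive Lipschitz function $\rho_1$ with $\int\rho_1\,d\beta=1$.

Go from $P$ to $q$ in time $\eta$. Next apply Lemma B.3 to $\rho_t=1-t+t\rho_1$, in time $\eta$. Then stay at the final map for time $1-2\eta$. This sweep has law $\rho\beta$. Concatenate it with its reverse. ∎

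A *probe* in $U$ is a map $\psi\circ q$, where $\psi$ is a smooth embedding of a neighborhood of $Q$ into $U$. For example, $\phi\circ P$ is a probe.

Call a sweep in $\mathbb R^D$ *admissible* if its law is $\sum_g g_*(f_g\beta)$, with each $f_g\ge0$ Lipschitz on $Q$. A small multiple of such a law can be subtracted from (7), leaving positive Lipschitz weights.

**Lemma B.5.** *For any two probes in $U$, their compositions with $G$ are the ends of an admissible Lipschitz sweep.*

*Proof.* It suffices to join the probes by a Lipschitz sweep in $U$ whose law has a Lipschitz density with compact support in $U$. Such a law equals $f\rho\sqrt h\,dx$ with $f$ Lipschitz. We can then take $f_g=(f\circ\phi)\rho_g$ on the blocks of this piece, and $f_g=0$ on the others.

Since $a\ge2$, the extension of $w$ by zero is Lipschitz. So any smooth family of embeddings $\psi_t$ gives a sweep $\psi_t\circ q$ of the required kind.

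Two embeddings with the same orientation are joined by finitely many such families. Shrink each about the center of $Q$, and deform it linearly to its affine approximation. Then use the connectedness of $U$ and of the matrices whose determinant has a given sign.

To change orientation, take affine coordinates on a small box in $U$ and use
$$\big(s(1+q(z_1)),\,q(z_2),\dots,q(z_N)\big),\qquad-1\le s\le1.$$
Its ends are probes of opposite orientations. With $B=1+q(z_1)$, the first coordinate has density $\frac12\mathbb E[B^{-1}1_{B>|x|}]$, which is Lipschitz. The other coordinates are independent of it. ∎

### B.4. Crossing a junction

**Lemma B.6.** *For each edge of the tree there is a map $J:\mathbb R^N\to T$ with the following property. For each of the two pieces, an admissible sweep runs from $J$ to the image under $G$ of a probe of that piece. This sweep is a Lipschitz function of $(t^\theta,z)$.*

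*Proof.* For a block with $g(Q)\subset V$, write $\Xi\circ g=(g',g'')$. By Sard's theorem, we can choose $y\in\mathbb R^e$ with $y^*=\Xi^{-1}(y,0)\in V'$ that is a regular value of every such $g'$ on every open face of $Q$, including its interior. We will take
$$J(z)=\Xi^{-1}\big(y+\varepsilon q(z_1,\dots,z_e),\,0\big),$$
with $\varepsilon$ small enough for both pieces.

Fix one of the two pieces. Its local dimension at $y^*$ is at most $e+1/\theta$. So one of its blocks satisfies
$$\int|g-y^*|^{-s}\,d\beta=\infty\qquad\text{for all }s>e+1/\theta.\tag{8}$$
The set $Z=Q\cap g^{-1}(y^*)$ is therefore nonempty, and the second alternative of Lemma B.2(b) holds.

At $p\in Z$, consider the functions $u=g'-y$ together with those $x_i$ for which $p_i\in\{0,1\}$. By the choice of $y$, they form part of a coordinate system near $p$. In particular, we can move any of these $x_i$ slightly into $(0,1)$ while keeping $u=0$.

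*Case 1: $g''\equiv0$.* Move $p$ into the open cube. Let $\Psi$ be the inverse of a coordinate system $(u,v)$ centered at $p$. Then $\phi(\Psi(\varepsilon q(z)))$ is a probe whose image under $G$ is $J$. The constant sweep works.

*Case 2: $|g''|\asymp\prod_i x_i^{m_i}$.* The $m_i$ are integers, because $|g''|^2\ge0$ on a full neighborhood of $Q$. We claim that some $p\in Z$ and some $i$ satisfy
$$p_i=0\quad\text{and}\quad m_i\ge a\theta.\tag{9}$$

Suppose not. Choose $s>e+1/\theta$ such that $m_i(s-e)<a$ whenever $m_i<a\theta$. Near any $p\in Z$,
$$|g-y^*|\asymp|u|+\prod_{p_i=0}x_i^{m_i}.$$
Integrating first in $u$ bounds the local contribution to (8) by a constant times
$$\prod_{p_i=0}\int_0^1x_i^{\,a-1-m_i(s-e)}\,dx_i<\infty.$$
Since $Z$ is compact, this contradicts (8).

Take $p$ and $i$ as in (9), put $m=m_i$, and move $p$ into the open facet $\{x_i=0\}$. Choose analytic coordinates $(u,\sigma,v)$ centered at $p$, with $\sigma=x_i$, and let $\Psi$ be their inverse. Then
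$$\Xi\circ g\circ\Psi(u,\sigma,v)=\big(y+u,\ \sigma^mA(u,\sigma,v)\big)$$
for an analytic map $A$. Put $B=\varepsilon(1+q(z_{e+1}))$ and define a sweep in $Q$ by
$$Y(t,z)=\Psi\big(\varepsilon q(z_1,\dots,z_e),\ t^{1/a}B,\ \varepsilon q(z_{e+2},\dots,z_N)\big).$$
We have $g\circ Y(0,\cdot)=J$, and $\phi\circ Y(1,\cdot)$ is a probe.

To check regularity, put $\tau=t^{m/a}$. Then
$$\partial_\tau(\sigma^mA)=B^m\big(A+\sigma\,\partial_\sigma A/m\big)$$
is bounded, and so are the derivatives in $z$. Thus $g\circ Y$ is Lipschitz in $(\tau,z)$. Since $m/a\ge\theta$, it is Lipschitz in $(t^\theta,z)$.

To check admissibility, note that the coordinates $u,\sigma,v$ of $Y$ are independent. The variables $u$ and $v$ have compactly supported Lipschitz densities. The density of $\sigma$ is
$$a\,\sigma^{a-1}\,\mathbb E[B^{-a}1_{B>\sigma}],$$
where the expectation is Lipschitz in $\sigma$ and vanishes for $\sigma\ge2\varepsilon$. In these coordinates, the density of $\beta$ near $p$ is $\sigma^{a-1}$ times a smooth positive function. So the law of $Y$ has a Lipschitz density with respect to $\beta$. ∎

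### B.5. Proofs of Theorems 3.1 and 3.2

*Proof of Theorem 3.1.* The lower bound was proved in §B.1.

For the upper bound, take a walk in the spanning tree that visits every piece. Cross each edge using one sweep from Lemma B.6 in reverse, followed by the other. Within each piece, use Lemma B.5 to visit $g\circ P$ for every block $g$, and then to reach the next crossing. The result is an admissible sweep $H_0$, with law $\sum_g g_*(f_g\beta)$.

Choose $\eta>0$ such that every $\rho_g-\eta f_g$ is positive on $Q$. Run $H_0$ in total time $\eta$. For each block, at one visit to $g\circ P$, insert the image under $g$ of the sweep that Lemma B.4 gives for the normalization of $\rho_g-\eta f_g$. Give it duration $\int(\rho_g-\eta f_g)\,d\beta$.

The durations sum to one. By (7), the resulting sweep $H$ has law exactly $\nu$. It also has the following property.

> $(\ast)$ The interval $[0,1]$ splits into finitely many intervals. On each, $H$ is a Lipschitz function of $(|t-t_0|^\theta,z)$ for one of the endpoints $t_0$.

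Since $H$ is bounded, $F(z_0,z)=H(\Phi(z_0),z)$ is globally $\theta$-Hölder on $\mathbb R^{N+1}$. Its law is $\nu$. ∎

*Proof of Theorem 3.2.* Theorem 3.1 gives (iii)⇒(i). Applying the Gaussian Cheeger inequality to $f\circ F$ gives (i)⇒(ii).

For (ii)⇒(iii), suppose that $\kappa>1$. Use the coloring of §B.1 with $\theta=1$, which has at least two colors. Put $\xi=1_{A_1}$, so that $0<\int\xi\,d\nu<1$. We construct smooth $f$ with $\int(|f-\xi|+|\nabla f|)\,d\nu$ arbitrarily small, which contradicts (ii).

Order the strata $T_1,T_2,\dots$ by nondecreasing dimension, and put $R_0=1$. Suppose that $R_{j-1}$ is smooth, takes values in $[0,1]$, has bounded gradient, and vanishes on an open set $O$ containing the earlier strata. Then $T_j\setminus O$ is compact. Put $e=\dim T_j$.

Given $\delta>0$, (5) provides for each $y\in T_j\setminus O$ a radius $r_y<\delta$ with
$$\nu^{T_j}(B(y,4r_y))\le\delta r_y^{e+1}.$$
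Choose finitely many disjoint open balls $B(y,r_y)$ whose triples cover $T_j\setminus O$. Comparing volumes in $T_j$ gives $\sum r_y^e=O(1)$ as $\delta\to0$.

Take smooth $[0,1]$-valued bumps $\zeta_y$ that equal one on $B(y,3r_y)$, are supported in $B(y,4r_y)$, and have gradient $O(1/r_y)$. Set
$$\chi_j=R_{j-1}\Big(1-\prod_y(1-\zeta_y)\Big),\qquad R_j=R_{j-1}-\chi_j.$$
Then $R_j$ vanishes near $T_1\cup\dots\cup T_j$, and
$$\int(\chi_j+|\nabla\chi_j|)\,d\nu^{T_j}=O(\delta).$$
We choose $\delta$ after $R_{j-1}$, so each of these integrals can be made as small as we wish.

At the end, $\sum_j\chi_j=1$ near $X$. Let $\xi_j$ be the value of $\xi$ on $T_j$, and put $f=\sum_j\xi_j\chi_j$. On $X$,
$$f-\xi=\sum_j(\xi_j-\xi)\chi_j,\qquad\nabla f=\sum_j(\xi_j-\xi)\nabla\chi_j.$$
The $j$-th terms vanish at points having the color of $T_j$. Integrating against $\nu$ gives the claim. ∎

## C. Supplement to Section 4

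### C.1. Proof of Theorem 4.1

A ReLU network is Lipschitz, and the uniform cube is a Lipschitz image of a Gaussian. So the case $\kappa>1$ follows from Theorem 3.1.

Suppose that $\kappa=1$. In this proof, sweeps are continuous piecewise linear maps on $[0,1]\times[0,1]^{d-1}$ with uniform input. A *port* of a $j$-cube, $j\le d$, is a map on $[0,1]^{d-1}$ of one of two kinds:

- an isometric parametrization of a facet by $z_1,\dots,z_{j-1}$;
- if $j<d$, an isometric parametrization of the whole cube by $z_1,\dots,z_j$.

**Lemma C.1.** *Any two ports of a cube are the ends of a sweep whose law is uniform on the cube.*

*Proof.* We first turn a corner in the unit square. Let $C(z)$ run at unit speed from $(1,\frac12)$ through $(1,1)$ to $(\frac12,1)$. Define a homeomorphism $S$ of the boundary by $S(0,z)=(0,z)$ and $S(1,z)=C(z)$, with constant speed on the bottom and top sides. Extend it by coning, sending $(\frac12,\frac34)$ to $(\frac12,\frac12)$.

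The cones over the left, right, bottom and top sides have areas $\frac14,\frac14,\frac38,\frac18$, in both the source and the target. So $S$ is piecewise linear and preserves area.

Let $R$ exchange the two coordinates. Since $RC(1-z)=C(z)$, we can follow $S(t,z)$ by $RS(1-t,1-z)$. This gives a sweep with uniform law from $(0,z)$ to $(1-z,0)$. Reflecting its first coordinate gives one from $(1,z)$ to $(z,0)$.

A facet port has one constant entry, equal to $0$ or $1$, and its other entries have the form $z_i$ or $1-z_i$. Sliding across the cube changes the constant. The two turns exchange the constant with any other entry, with or without reflecting that entry. These moves have uniform law, and they connect all facet ports.

Finally, the second coordinate of the first turn is a sweep with uniform law from $z$ to $0$. Applied to $z_j$, it joins a port of the second kind to a facet port. For a $0$-cube, use the constant sweep. ∎

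Identify simplices with their vertex sets, and use one coordinate for each vertex of the complex. For $v\in\sigma$, let
$$Q(\sigma,v)=\{x:\ 0\le x\le1,\ \ x_v=1,\ \ x_u=0\text{ for }u\notin\sigma\}.$$
Let $\Theta$ send each indicator vector $1_\tau$ to the barycenter of $\tau$, and extend it affinely over the simplices spanned by chains of faces.

If $\dim\sigma=j$, the maximal chains divide both $\bigcup_vQ(\sigma,v)$ and $\sigma$ into $(j+1)!$ simplices of equal volume. So $\nu$ is the image under $\Theta$ of a mixture of uniform measures on these cubes.

Any two cubes of one simplex share a facet. If $c(\sigma,\sigma')\le1$, choose $v\in\sigma\cap\sigma'$. By (3), the cube $Q(\sigma\cap\sigma',v)$ is a facet of, or equal to, each of $Q(\sigma,v)$ and $Q(\sigma',v)$. In both situations the two cubes share a port.

Since $\kappa=1$, some walk through shared ports visits every cube. Apply Lemma C.1 at each visit, and choose durations so that the total time in each cube equals its weight. Composing with $\Theta$ gives a continuous piecewise linear map on $[0,1]^d$ with law $\nu$.

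Extend this map to $\mathbb R^d$ by clipping the inputs. Every continuous piecewise linear function on $\mathbb R^d$ with finitely many pieces is computed by a finite ReLU network (Arora et al., 2018). ∎

### C.2. Proof of Theorem 4.2

*Upper bounds.* Take $\theta=1/\kappa$ and the sweep satisfying $(\ast)$. Let $\delta$ be smaller than the length of each of its intervals. On each interval, with $s=|t-t_0|$, replace $s^\theta$ by
$$\min\{s^\theta,\ \delta^{\theta-1}s\}.$$
The values at the endpoints do not change. The new generator is therefore $O(\delta^{\theta-1})$-Lipschitz. It differs from the exact generator with probability $O(\delta)$, and by a distance $O(\delta^\theta)$. Hence
$$d_{\rm TV}\lesssim\delta,\qquad W_p\lesssim\delta^{\theta+1/p}.$$
Take $\delta$ to be a sufficiently large constant times $L^{-\kappa/(\kappa-1)}$.

*Lower bounds.* By the minimality of $\kappa$, the pieces split into two nonempty groups such that all gaps between the groups are at least $\kappa$. Order each pair of pieces from different groups as in (4). From each $X_\mu$, remove $X_{\mu'}^{\,r}$ for every such pair in which $\mu$ comes first.

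Let $E_0$ and $E_1$ be the unions of what remains in the two groups. There are constants $C,m_0>0$ such that, for small $r$,
$$\operatorname{dist}(E_0,E_1)\ge r,\qquad\nu(E_i)\ge2m_0,\qquad\nu\big((E_0\cup E_1)^c\big)\le Cr^\kappa.$$

Let $F$ be $L$-Lipschitz, and let $(Y,Y')$ be any coupling of $\nu$ and $F_*\gamma_n$. Put $f=\operatorname{dist}(\cdot,E_0)$. If either $\mathbb P(f(Y')\le r/3)$ or $\mathbb P(f(Y')\ge2r/3)$ is less than $m_0$, then $|Y-Y'|\ge r/3$ with probability at least $m_0$.

Otherwise, the set $A=\{f\circ F\le r/3\}$ has Gaussian measure in $[m_0,1-m_0]$. The Gaussian isoperimetric inequality (Borell, 1975) states that
$$\gamma_n(A^s)\ge\Phi\big(\Phi^{-1}(\gamma_n(A))+s\big).$$
Taking $s=r/(4L)$ gives
$$\mathbb P\big(r/3<f(Y')<2r/3\big)\ge c_1r/L,$$
where $c_1>0$ depends only on $m_0$. On the other hand, $f(Y)\in\{0\}\cup[r,\infty)$ except with probability at most $Cr^\kappa$.

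Choose $r=(c_1/(2CL))^{1/(\kappa-1)}$, so that $Cr^\kappa=c_1r/(2L)$. In all cases, for large $L$,
$$\mathbb P(|Y-Y'|\ge r/3)\gtrsim r/L.$$
The coupling was arbitrary. Therefore $d_{\rm TV}\gtrsim r/L$ and $W_p^p\gtrsim r^{p+1}/L$, with constants independent of $n$. These are the stated rates. ∎
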